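# Sharp Constants for Discrete Distribution Estimation under User-level Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider learning a distribution on $k$ symbols from $n$ users, each holding $m$ samples that are protected together by $\varepsilon$-local differential privacy (LDP). When $me^\varepsilon\ll k$, such a user is known to be as useful as $m$ single-sample users up to a constant factor. We find the factor. It is an explicit number $\kappa_m(\varepsilon)\in(2/e,1]$, equal to $1$ only for $m=1$, and it tends to $2/e$ for large $m$ and small $\varepsilon$. More generally, we determine the minimax total variation risk up to a factor $1+o(1)$ whenever $m\ll k/e^{\varepsilon/2}$, and for every $\varepsilon$ when $m\ll\sqrt k$. At large $\varepsilon$ the risk is a staircase, with long flat parts on which extra privacy budget does not help. The upper bounds are non-interactive, the lower bounds allow sequential interaction, and $n$ need only be large enough for the risk to vanish.

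## 1 Introduction

In the local model of differential privacy, users randomize their data before reporting it. A user typically holds many observations, and user-level privacy requires the report to protect all of them at once. Acharya, Liu and Sun [1] studied distribution estimation in this model. They found that, for $\varepsilon<1$ or $m<k/e^\varepsilon$, the risk with $n$ users holding $m$ samples each has the same order as the risk with $mn$ users holding one sample each.

Their equivalence holds up to unspecified constants, and in their high-privacy simulations a gap between the two settings persists. Bounds on the order of the risk cannot tell whether a better algorithm would close it. This leads to our question.

> *Exactly how many single-sample users is a user with $m$ samples worth?*

When $me^\varepsilon\ll k$, the answer is $\kappa_m(\varepsilon)\,m$. At high privacy, two samples are worth $27/16$ users, and many samples are worth $2m/e$ users. We also find the exact risk well beyond this range, where it behaves differently. For example, if $k\ll e^\varepsilon\le k^2$, then two samples per user are asymptotically no better than one.

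**Organization.** Section 1.1 fixes the model and Section 2 summarizes the results. Sections 3 and 4 give the algorithms for small and medium $m$. Section 5 proves the lower bounds from two lemmas. The remaining proofs are in the appendices.

### 1.1 Problem setup and preliminaries

Each of $n$ users has $m$ independent samples from an unknown $p$ in the simplex $\Delta_k$. User $i$ sends $Y_i$ through a channel $W_i$ satisfying $W_i(S\mid\mathbf x)\le e^\varepsilon W_i(S\mid \mathbf x')$ for all events $S$ and all $\mathbf x,\mathbf x'\in[k]^m$. The channel may depend on a public seed and on earlier messages. A protocol is *non-interactive* if no channel depends on earlier messages. As in [1], the minimax risk is
$$\mathcal R(\varepsilon,k,n,m)=\inf_{W^n,\hat p}\ \sup_{p\in\Delta_k}\tfrac12\,\mathbb E\|\hat p-p\|_1,\qquad \hat p\in\Delta_k .$$

Limits are taken as $k\to\infty$, with $m,\varepsilon,n$ depending on $k$. We write $\wedge$ for the minimum and put
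$$\rho=\frac mk,\qquad b=e^\varepsilon-1,\qquad \chi=\frac{b^2}{4e^\varepsilon},\qquad T=\frac{\varepsilon}{\ln(k/m)},\qquad c_j=\frac{e^\varepsilon (m)_j}{k^j},$$
where $(m)_j=m(m-1)\cdots(m-j+1)$. Note that $(m)_j\ge(m/e)^j$ for $j\le m$. We assume throughout that
$$\rho^2\,(e^\varepsilon\wedge k)\to0. \tag{1}$$

Besides textbook inequalities, we use two known results.

**Theorem 1** (Lebedev [9, Theorem 1.1 and proof of Corollary 1.2]; [2] for $m=2$). *Fix $m\ge2$. In an $m$-uniform hypergraph with $v$ vertices and $\mu\binom vm$ edges, divide each vertex degree by $\binom{v-1}{m-1}$. The mean square of the resulting numbers is at most*
$$\max\{\mu^{2-1/m},\ (1-\mu)^{2-1/m}+2\mu-1\}+O_m(1/v).$$

**Theorem 2** (Goldstein [5]). *If $Z_1,\dots,Z_n$ are i.i.d. with mean $0$ and variance $1$, then the Wasserstein-1 distance between $n^{-1/2}\sum_i Z_i$ and a standard Gaussian is at most $\mathbb E|Z_1|^3/\sqrt n$.*

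## 2 Prior work and our results

Without privacy, the risk from $N$ samples is asymptotic to $\sqrt{(k-1)/(2\pi N)}$ as $N\to\infty$ [7]. Under LDP with $m=1$, Ye and Barg [13] found the leading constant for fixed $k$ and $n\to\infty$; see also Pan [11].

For $m>1$, the results we know concern orders of magnitude [1, 8, 14]. In particular, [1] shows that the risk has order $k/\sqrt{mn\chi}$ when $\varepsilon<1$ or $m<k/e^\varepsilon$. For $k/e^\varepsilon<m<k$ and $\varepsilon>1$, it gives an upper bound of order $\sqrt{k/(mn)}+\sqrt{k\ln(k/m+1)/(n\varepsilon)}$.

**Our results.** We prove that
$$\mathcal R(\varepsilon,k,n,m)=(1+o(1))\sqrt{\frac{k}{2\pi n\Lambda}}\qquad\text{whenever}\quad \sigma:=\sqrt{\frac{k}{n\Lambda}}\to0, \tag{2}$$
with $\Lambda$ given in Table 1. Thus one private user is worth $\Lambda$ non-private samples.

| Regime | Condition | $\Lambda$ |
|---|---|---|
| Small $m$ (Theorem 3) | $c_1\to0$ | $\kappa_m(\varepsilon)\,\dfrac{m(e^\varepsilon-1)^2}{4ke^\varepsilon}$ |
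| Medium $m$, step $j$ (Theorem 6a) | $c_j\to c\in(0,\infty]$ and $c_{j+1}\to0$ | $\displaystyle\sup_{d\in\{1,2,\dots\}}\Big(j-1+\frac1d\Big)\Big(\frac{cd}{1+cd}\Big)^2$ |
| Medium $m$, many steps (Theorem 6b) | $c_j\to\infty$ for every fixed $j$ | $m\wedge\dfrac{\varepsilon}{\ln(k/m)}$ |

*Table 1. The second entry is read as $j$ when $c=\infty$.*

Since $c_{j+1}\le\rho c_j$, every parameter sequence satisfying (1) has a subsequence in one of the rows. We make no claim outside (1), and we do not quantify the $o(1)$ terms.

**Dependence on $m$.** In the first row $\kappa_1=1$, so $n$ users with $m$ samples match $\kappa_m(\varepsilon)mn$ users with one. As $\varepsilon\to0$,
$$\kappa_m(\varepsilon)\to2\Big(1-\frac1{2m}\Big)^{2m-1}.$$
As $\varepsilon\to\infty$, $\kappa_m(\varepsilon)\to1$ uniformly in $m$. Some values are listed below.

| | $\varepsilon\to0$ | $\varepsilon=1$ | $\varepsilon=2$ |
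|---|---|---|---|
| $m=2$ | $27/32\approx0.844$ | $0.926$ | $0.969$ |
| $m\to\infty$ | $2/e\approx0.736$ | $0.866$ | $0.941$ |

A Gaussian approximation of each user's counts would suggest the high-privacy constant $2/\pi$ of Kalinin and Steinberger [6]. The true constant is larger. The best channel looks at a count that stays approximately Poisson, with mean $1/2$.

**Dependence on $\varepsilon$.** Beyond $\varepsilon=\ln(k/m)$, the function $\Lambda$ rises by $1$ in a short window and then stays flat for an interval of length about $\ln(k/m)$. For $j\ge2$, the second row of Table 1 equals $j-1$ exactly when $c\le2(j-1)$, which locates the start of each step. It also follows that, under (1), the logarithm in the upper bound of [1] is necessary.

### 2.1 Our approach

Let $N_x$ be the number of times a user sees $x$. Near the uniform distribution, the value of a message $Y$ is
$$\mathbb E\sum_x\big(\mathbb E[N_x\mid Y]-mp_x\big)^2 .$$
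We show that its maximum over private channels is asymptotic to $\Lambda$.

**Observation 1.** *An output that is $e^\varepsilon$ times likelier on some $m$-tuples than on the others defines a hypergraph. Its value depends only on the density of the hypergraph and the variance of its degrees.*

**Observation 2.** *For a permutation-invariant channel on sets, the rescaled posterior mean is unbiased for every input. Its variance is controlled by the reciprocal of the same value.*

**Connection to [1], [9] and [12].** The algorithms of [1] threshold a count at high privacy, and use the event of hitting a block at low privacy. Our results show that a hitting event is optimal at high privacy too. Our channel with $j=1$, including the padding, is the PrivSet mechanism that Wang et al. [12] proposed for set-valued data. We extend it to $j>1$ and add a correction for frequent symbols.

The extremal inequality behind the first row of Table 1 is Theorem 1, which is not our contribution. Li and Prokhorov [10] state a dual bound for i.i.d. sums, in which the probability $1/(2m)$ already appears. The overlap count in Appendix B.3 is adapted from [9, Section 4].

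Bounding Fisher information is a standard route to LDP lower bounds [3]. The van Trees inequality does not give the sharp constant for total variation, so we prove a version for absolute loss (Lemma 8).

## 3 Algorithm for small $m$ ($m\ll k/e^\varepsilon$)

**Theorem 3.** *Let $q$ be the unique root in $(0,\frac1{2m})$ of $1-2mq=(1-e^{-\varepsilon})(1-q)^m$, and put*
$$\kappa_m(\varepsilon)=\frac{(1-q)^{2m-1}}{mq\,e^\varepsilon}.$$
*If $me^\varepsilon=o(k)$, then (2) holds with $\Lambda=\kappa_m(\varepsilon)\rho\chi$. A non-interactive protocol attains this risk.*

This section and the next prove the upper bounds. Both use the following channel.

### 3.1 A channel for sets

Let $K=k+m$, and regard $k+1,\dots,K$ as dummy symbols. The parameters are integers $1\le j\le m$ and $1\le d\le k$.

1. *Privatization scheme.* The user takes the set of its distinct samples and pads it with dummies to an $m$-set $A\subseteq[K]$. An output is a pair $y=(C,L)$ of disjoint subsets of $[K]$, with $|C|=j-1$ and $|L|=d$. It *fits* $A$ if $C\subseteq A$ and $L\cap A\ne\varnothing$. The user sends $y$ with probability proportional to $1+b\,\mathbf 1\{y\text{ fits }A\}$.

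2. *Estimation scheme.* Let $\mathbb P_0$ be the law under which $A$ is a uniform $m$-set, and define
$$w_x(y)=\mathbb P_0(x\in A\mid Y=y)-\frac mK,\qquad \Lambda_0=\|w(y)\|_2^2,\qquad \alpha=\frac{\Lambda_0}{m(1-m/K)}.$$
From $n'$ messages the server computes $\hat u_x=\frac mK+\frac1{\alpha n'}\sum_iw_x(Y_i)$.

The fraction $\mu$ of outputs that fit $A$ does not depend on $A$, so the channel is $\varepsilon$-LDP. By symmetry, $\Lambda_0$ does not depend on $y$. The vector $\hat u$ estimates $u_x=\mathbb P(x\in A)$, which equals $1-(1-p_x)^m$ for $x\le k$.

**Lemma 4.** *Let $\xi=\hat u-u$ and $\sigma_0=\sqrt{k/(n'\Lambda_0)}$. For every $p$,*
$$\sum_{x\le K}\xi_x=0,\qquad \mathbb E\|\xi\|_2^2\le\frac{m^2\sigma_0^2}{k},\qquad \frac1m\sum_{x\le k}\mathbb E|\xi_x|\le\sqrt{2/\pi}\,\sigma_0+\sigma_0^2 .$$

*Proof.* The coordinates of $w$ sum to zero, which gives the first claim. By symmetry, $\mathbb E[w(Y)\mid A]=\alpha'(\mathbf 1_A-\frac mK\mathbf 1)$ for some $\alpha'$ independent of $A$. Take the inner product with $\mathbf 1_A-\frac mK\mathbf 1$ and average under $\mathbb P_0$. This gives $\Lambda_0=\alpha' m(1-m/K)$, so $\alpha'=\alpha$ and $\hat u$ is unbiased.

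Hence $\mathbb E\|\xi\|_2^2\le\Lambda_0/(\alpha^2n')\le m^2/(n'\Lambda_0)$. Each $w_x$ ranges over an interval of length at most $1$, so Theorem 2 gives
$$\mathbb E|\xi_x|\le\sqrt{2/\pi}\,(\mathbb E\xi_x^2)^{1/2}+1/(\alpha n').$$
Sum over $x$ and apply Cauchy–Schwarz. ∎

For $p_x\ll1/m$ we have $p_x\approx u_x/m$. Larger probabilities need a correction, which a small fraction of the users can supply. Appendix A.2 proves the following.

**Lemma 5.** *In any row of Table 1, suppose that $\sigma\to0$. Suppose also that for each $\eta>0$ one can choose $j,d$ with $\Lambda_0\ge(1-\eta)\Lambda$ for all large $k$. Then a non-interactive protocol has risk at most $(1+o(1))\sigma/\sqrt{2\pi}$.*

### 3.2 Choosing the list size

Take $j=1$. Let $\beta=1-\mu=\prod_{i=0}^{m-1}\big(1-\frac d{K-i}\big)$. For $x\in L$, Bayes' rule gives $w_x=\frac mK\cdot\frac{b\beta}{1+b\mu}$. The other coordinates are equal to each other, and all coordinates sum to zero. Therefore
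$$\Lambda_0=\frac{m^2b^2\beta^2}{K(1+b\mu)^2}\cdot\frac d{K-d}.$$
Define
$$F(t)=\frac{m^2b^2\,t(1-t)^{2m-1}}{\big(e^\varepsilon-b(1-t)^m\big)^2},\qquad 0\le t\le1 .$$
Appendix A.1 shows that $\max F=F(q)=k\Lambda$ and $e^{-\varepsilon}\le 2mq\le1$. In particular, $qk\to\infty$.

Choose $d=\lceil qk\rceil$. Then $\ln\beta\sim m\ln(1-q)$, which is bounded. So $\beta\sim(1-q)^m$ and $\mu\sim1-(1-q)^m$, and thus $\Lambda_0\sim F(q)/k=\Lambda$. Lemma 5 gives the upper bound in Theorem 3.

## 4 Algorithm for medium $m$ ($m\gtrsim k/e^\varepsilon$)

**Theorem 6.** *Assume (1).*

*(a) If $c_j\to c\in(0,\infty]$ and $c_{j+1}\to0$ for a fixed $j\ge1$, then (2) holds with*
$$\Lambda=\sup_{d\in\{1,2,\dots\}}\Big(j-1+\frac1d\Big)\Big(\frac{cd}{1+cd}\Big)^2 .$$

*(b) If $c_j\to\infty$ for every fixed $j$, then (2) holds with $\Lambda=m\wedge T$.*

*Non-interactive protocols attain these risks.*

Here $\varepsilon\to\infty$, so $b\sim e^\varepsilon$. For the channel of Section 3.1,
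$$w_x(y)=\frac{b\mu}{1+b\mu}\Big(\mathbb P_0(x\in A\mid y\text{ fits }A)-\frac mK\Big).$$
The conditional probability is $1$ on $C$ and at least $1/d$ on $L$. For $d\rho\le1$ this gives
$$\Lambda_0\ge(1-d\rho)^2\Big(j-1+\frac1d\Big)\Big(\frac{b\mu}{1+b\mu}\Big)^2 .$$

In case (a), fix a $d$ that nearly attains the supremum. Then $\mu\sim d\,(m)_j/k^j$, so $b\mu\to cd$.

In case (b), $T\to\infty$ because $c_i\le\rho^{\,i-T}$ for every $i$. Take $d=1$ and $j=m\wedge\lfloor(1-\eta/2)T\rfloor$. Then $\mu=(m)_j/(K)_j\ge(\rho/2e)^j$, so $b\mu\to\infty$ and $\Lambda_0\ge(1-o(1))j$.

Lemma 5 now gives both upper bounds.

## 5 Lower bound

For one user and one channel, put $\lambda_x=mp_x$ and
$$s_x=\mathbb E[N_x\mid Y]-\lambda_x,\qquad r_x=\mathbb E[(N_x-\lambda_x)^2\mid Y]-\operatorname{Var}N_x .$$
The next two lemmas are proved in Appendix B.

**Lemma 7.** *In each row of Table 1, if $\max_x|kp_x-1|\to0$, then uniformly over $\varepsilon$-LDP channels,*
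$$\mathbb E\|s\|_2^2\le(1+o(1))\Lambda,\qquad \mathbb E\|r\|_2^2=O(\Lambda).$$

**Lemma 8.** *Let $\theta\in(-\tau,\tau)$ and data $D$ have a joint density $f$ that is positive and $C^2$ in $\theta$ and tends to $0$ as $\theta\to\pm\tau$. Let primes denote derivatives in $\theta$, and assume that $S=(\ln f)'$ is integrable. Let $V(\theta,D)$ be $C^1$ in $\theta$, with $V\ge v\ge\tau^{-2}$. Then every estimator $\hat\theta(D)$ satisfies*
$$\mathbb E|\hat\theta-\theta|\ge\sqrt{\frac2\pi}\;\mathbb EV^{-1/2}-O\Big(\frac{\tau\,\mathbb E|S'+V|}{v}+\frac{\tau\,\mathbb E|V'|}{v^{3/2}}\Big),$$
*where the implied constant is absolute.*

*Proof of the lower bounds in Theorems 3 and 6.* Fix $\delta\in(0,1)$, and set $v=\delta/\sigma^2$ and $\tau=\sigma/\delta^2$. Draw $\theta_1,\dots,\theta_k$ independently from the density
$$\pi_0(t)\propto e^{-vt^2/2}(1-t^2/\tau^2)^2,\qquad |t|<\tau,$$
and let $p_x\propto e^{\theta_x}$.

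We have $kp_x=1+\theta_x-\bar\theta+O(\tau^2)$, where the average $\bar\theta$ satisfies $\mathbb E|\bar\theta|\le\tau/\sqrt k$. So Lemma 7 applies throughout the support of the prior. Moreover, with $\hat\theta_x=k\hat p_x-1$,
$$\mathbb E\|\hat p-p\|_1\ge\frac1k\sum_x\mathbb E|\hat\theta_x-\theta_x|-o(\sigma).$$

Apply Lemma 8 to $\theta_x$, taking as data the seed, the messages and the other coordinates of $\theta$. Let $s_{i,x}$ and $r_{i,x}$ refer to the channel of user $i$, given the seed and the earlier messages. Differentiating the likelihood in $\theta_x$ gives
$$S_x=(\ln\pi_0)'(\theta_x)+\sum_is_{i,x},\qquad s_{i,x}'=r_{i,x}-s_{i,x}^2 .$$
The derivative $s'_{i,x}$ is the posterior variance of $N_x$ minus its prior variance, so it is at least $-\lambda_x\ge-1$. Hence
$$|s'_{i,x}|\le|r_{i,x}|+(1\wedge s_{i,x}^2)\le|r_{i,x}|+|s_{i,x}|.$$

Take $V_x=v+\sum_is_{i,x}^2$. Lemma 7 gives
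$$\frac1k\sum_x\mathbb EV_x\le\frac{1+\delta+o(1)}{\sigma^2},\qquad \frac1k\sum_x\mathbb E|V_x'|=O(\sigma^{-2}).$$

Next, $S_x'+V_x=\big[(\ln\pi_0)''(\theta_x)+v\big]+\sum_ir_{i,x}$. The bracket is at most $8\tau^{-2}(1-\theta_x^2/\tau^2)^{-2}$ in absolute value, so its mean absolute value is $O(\tau^{-2})$. Given $\theta$, the $r_{i,x}$ are martingale differences in $i$. Therefore
$$\frac1k\sum_x\mathbb E\Big|\sum_ir_{i,x}\Big|\le\Big(\frac1k\sum_{i,x}\mathbb Er_{i,x}^2\Big)^{1/2}=O(1/\sigma).$$

Averaging Lemma 8 over $x$ and using Jensen's inequality, we obtain
$$\mathbb E\|\hat p-p\|_1\ge\sigma\Big(\sqrt{\tfrac{2}{\pi(1+\delta)}}-O(\delta)-o(1)\Big).$$
Divide by $2$, let $k\to\infty$, and then let $\delta\to0$. ∎

## A Missing proofs for the upper bounds

### A.1 Properties of $\kappa_m$ and $\Lambda$

The derivative of $\ln F$ has the sign of $(1-2mt)e^\varepsilon-b(1-t)^m$. This expression is strictly decreasing, positive at $0$ and negative at $1/(2m)$. So $q$ is well defined and maximizes $F$. At the root, $e^\varepsilon-b(1-q)^m=2mqe^\varepsilon$, which gives $F(q)=\kappa_m(\varepsilon)\,m\chi$.

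Let $y=1/(e^\varepsilon+1)<1/2$. Inserting $1-mq\le(1-q)^m\le1$ into the equation for $q$ gives $e^{-\varepsilon}/2\le mq\le y$. Hence
$$\kappa_m(\varepsilon)\ge\frac{(1-y/m)^{2m-1}}{1-y}\ge\frac{e^{-2y}}{1-y}>\frac2e .$$
With $\beta=(1-q)^m$, the AM–GM inequality gives $(e^\varepsilon-b\beta)^2\ge4e^\varepsilon\beta(1-\beta)$. Therefore
$$\kappa_m(\varepsilon)\le\frac{mq(1-q)^{m-1}}{1-(1-q)^m}\le1,$$
and the last inequality is strict for $m\ge2$. These bounds give $\kappa_1=1$ and the limit as $\varepsilon\to\infty$. The limit as $\varepsilon\to0$ follows from $0<1-2mq\le\varepsilon$.

In every row of Table 1 we also have
$$\Lambda=O(\varepsilon\wedge\varepsilon^2),\qquad m\Lambda=o(k),\qquad \rho^2(\chi\wedge k)=o(\Lambda). \tag{3}$$

- In the first row, these follow from $\Lambda\asymp\rho\chi=\frac14c_1(1-e^{-\varepsilon})^2$.
- In the second row, $\Lambda$ is a positive constant and $\varepsilon\to\infty$, so they follow from (1).
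- In the third row, $1\le\Lambda\le m\wedge\varepsilon$ for large $k$. Also $\rho^2e^\varepsilon\ge c_2\to\infty$, so (1) forces $m^2=o(k)$.

### A.2 Proof of Lemma 5

Fix $\eta\in(0,1/10)$. Suppose $\phi$ is Lipschitz and vanishes on $(-\infty,\eta/9]$. Then for $u\ge0$ and $a\in\{2,3\}$,
$$|\phi(u+t)-\phi(u)|\le O_\eta(1)\operatorname{Lip}(\phi)\,\big(u|t|+|t|^a\big), \tag{4}$$
because the left side is zero unless $u>\eta/18$ or $|t|>\eta/18$.

**Frequent symbols.** We first estimate $h_x=(p_x-\eta/m)_+$. Let $J=\lfloor\log_3m\rfloor$. For $0\le i\le J$ put $m_i=3^i$ and $t_i=1/m_i$, and put $t_{J+1}=\eta/m$.

On $[0,t_i]$ the map $t\mapsto1-(1-t)^{m_i}$ has derivative at least $m_i/e$. Also $t_{i+1}\ge\eta/(3m_i)$. So there is an $(e/m_i)$-Lipschitz function $\phi_i$ on $\mathbb R$, vanishing on $(-\infty,\eta/9]$, such that
$$\phi_i(u^i_x)=\big((p_x\wedge t_i)-t_{i+1}\big)_+,\qquad u^i_x:=1-(1-p_x)^{m_i}.$$
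Summing over $i$ gives $h_x=\sum_i\phi_i(u^i_x)$.

Assign $n_i=\lceil\eta n(m_i/m)^{1/4}\rceil$ users to scale $i$. By (3), $n\gg m$, so these groups contain at most $(5\eta+o(1))n$ users in total.

A user at scale $i$ pads the set of its first $m_i$ samples to an $m_i$-set $A$. It then performs $\ell=\lceil\varepsilon\rceil$ independent rounds of a sign mechanism in the style of [4]. In each round it draws uniform signs $R\in\{\pm1\}^K$. It sends $R$ together with a bit $Z\in\{\pm1\}$, obtained from $\operatorname{sgn}\sum_{x\in A}R_x$ by randomized response with budget $\varepsilon/\ell$. The whole message is $\varepsilon$-LDP. Since $m_i$ is odd,
$$\mathbb E[ZR_x\mid A]=\gamma_i\mathbf 1\{x\in A\},\qquad \gamma_i=\tanh\Big(\frac{\varepsilon}{2\ell}\Big)\binom{m_i-1}{(m_i-1)/2}2^{1-m_i}=\Omega\Big(\frac{\varepsilon}{\ell\sqrt{m_i}}\Big).$$

Let $\hat u^i_x$ be the average of $ZR_x/\gamma_i$ over all rounds in the group, and put $\hat h_x=\sum_i\phi_i(\hat u^i_x)$. Let $\bar u^i_x$ be the fraction of the group with $x\in A$. Then $\mathbb E(\bar u^i_x-u^i_x)^2\le u^i_x/n_i$. Given the samples, Hoeffding's inequality shows that $\hat u^i_x-\bar u^i_x$ is subgaussian with variance proxy
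$$v_i^2=\frac1{n_i\ell\gamma_i^2}=O\Big(\frac{m_i}{n_i(\varepsilon\wedge\varepsilon^2)}\Big)=O_\eta\big(\sigma^2\rho\,(m_i/m)^{3/4}\big).$$
The last step uses (3).

The coordinates of $u^i$ sum to at most $m_i$, as do those of $\bar u^i$. Apply (4) with $a=2$ between $u^i$ and $\bar u^i$, and with $a=3$ between $\bar u^i$ and $\hat u^i$. This gives
$$\mathbb E\|\hat h-h\|_1=O_\eta\Big(\sum_{i\le J}\Big[n_i^{-1/2}+v_i+\frac{kv_i^3}{m_i}\Big]\Big).$$
Here $kv_i^3/m_i=O_\eta(\sigma^3\sqrt\rho\,(m_i/m)^{1/8})$, so all three sums are bounded by geometric series. Using (3) again,
$$\mathbb E\|\hat h-h\|_1=O_\eta\big(\sqrt{m/n}+\sigma\sqrt\rho\big)=o(\sigma).$$

**The main estimate.** The remaining users run the channel of Section 3.1, so that $\sigma_0\le(1+O(\eta))\sigma$. For $u\in[0,1]$ define
$$\psi(u)=\min\{1-(1-u)^{1/m},\ \eta/m\}-u/m .$$
Extend $\psi$ by $0$ for $u<0$ and by $(\eta-u)/m$ for $u>1$. Then $p_x=u_x/m+\psi(u_x)+h_x$.

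Put $u^*=1-(1-\eta/m)^m\in[\eta/2,\eta]$. The function $\psi(u)+(u-u^*)_+/m$ is $(2\eta/m)$-Lipschitz. Apply (4) with $a=2$ to $(u-u^*)_+/m$, and use $\sum_xu_x|\xi_x|\le\sqrt m\,\|\xi\|_2$. By Lemma 4,
$$\mathbb E\sum_{x\le k}|\psi(\hat u_x)-\psi(u_x)|\le2\eta\sigma_0+O_\eta(\sqrt\rho\,\sigma_0+\rho\sigma_0^2).$$
There are only $m$ dummies, so Lemma 4 also gives $\frac1m\mathbb E\big|\sum_{x\le k}\xi_x\big|\le\sqrt\rho\,\sigma_0$.

Let $z_x=\hat u_x/m+\psi(\hat u_x)+\hat h_x$ for $x\le k$. The server returns $\hat p=z_+/\|z_+\|_1$, or any distribution if $z_+=0$. Passing from $z$ to $z_+$ lowers the $\ell_1$ error by $\|z_-\|_1$. Normalizing raises it by at most $\|z_-\|_1+|\sum_xz_x-1|$. Therefore
$$\mathbb E\|\hat p-p\|_1\le\mathbb E\|z-p\|_1+\mathbb E\Big|\sum_x(z_x-p_x)\Big|\le\big(\sqrt{2/\pi}+O(\eta)+o(1)\big)\sigma,$$
uniformly in $p$. Since $\eta$ is arbitrary, the lemma follows. ∎

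## B Missing proofs for the lower bounds

We prove Lemma 7 in B.1–B.3. For almost every output $y$, privacy lets us write its likelihood, up to a constant, as $1+bg$ with $g:[k]^m\to[0,1]$. The posterior $Q$ of the user's samples has density $(1+bg)/(1+b\,\mathbb Eg)$ with respect to $P=p^{\otimes m}$. Throughout, $\lambda_x=(1+o(1))\rho$ uniformly in $x$.

### B.1 Repeated symbols are negligible

Let $H(N)$ be either $(N-1)_+$ or $N(N-1)$. We claim that
$$\mathbb E\sum_x\big(\mathbb E[H(N_x)\mid Y]-\mathbb EH(N_x)\big)^2=O\big(\rho^2(\chi\wedge k)\big)=o(\Lambda). \tag{5}$$

Let $N_x^-\sim\operatorname{Bin}(m-1,p_x)$. The Efron–Stein inequality, applied by deleting one sample, gives
$$\operatorname{Var}\sum_xa_xH(N_x)\le\sum_x\lambda_xa_x^2\,\mathbb E\big(H(N^-_x+1)-H(N^-_x)\big)^2=O(\rho^2)\|a\|_2^2 .$$
Taking coordinate vectors for $a$ bounds the left side of (5) by $O(k\rho^2)$.

The density $dQ/dP$ has mean $1$ and lies in an interval $[t,e^\varepsilon t]$. Its variance is thus at most $(1-t)(e^\varepsilon t-1)\le\chi$. Applying Cauchy–Schwarz and maximizing over unit vectors $a$ bounds the sum in (5) by $O(\chi\rho^2)$ for each $y$. Together with (3), this proves (5).

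Since $(N-\lambda)^2=N(N-1)+(1-2\lambda)N+\lambda^2$, the bound on $r$ in Lemma 7 follows from (5) and the bound on $s$. It remains to bound $s$.

### B.2 Small $m$

Fix $y$. Symmetrizing $g$ does not change $s$, so assume that $g$ is symmetric. Put $\mu=\mathbb Eg$ and $D(x)=\mathbb E[g\mid X_1=x]$, where $X_1$ is the first sample. Then
$$s_x=\frac{b\,mp_x(D(x)-\mu)}{1+b\mu},\qquad \|s\|_2^2\le\frac{1+o(1)}k\cdot\frac{m^2b^2\operatorname{Var}D(X_1)}{(1+b\mu)^2}. \tag{6}$$

Let $\omega(t)=t^{2-1/m}-t^2$. We claim that
$$\operatorname{Var}D(X_1)\le\max\{\omega(\mu),\omega(1-\mu)\}. \tag{7}$$
For $m=1$ this holds because $0\le g\le1$.

For $m\ge2$, keep $k,m,p,g$ fixed. Label $v$ vertices so that a fraction $p_x+o(1)$ of them have label $x$. Include each $m$-set independently, with probability equal to $g$ of its labels. As $v\to\infty$, the density tends to $\mu$, and the normalized degrees tend uniformly to the corresponding values $D(x)$, in probability. Theorem 1 now gives (7). This inequality has no error term, so we may use it when $m$ grows with $k$.

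Let $\mu'=\mu\wedge(1-\mu)$. Since $\omega''$ is nonincreasing, $\omega(1-t)-\omega(t)$ is concave on $[0,1/2]$. It vanishes at both endpoints, so the maximum in (7) is $\omega(1-\mu')$.

Write $1-\mu'=(1-t)^m$. Then $\omega(1-\mu')=t(1-t)^{2m-1}$ and $1+b\mu\ge e^\varepsilon-b(1-t)^m$. So (6) is at most $(1+o(1))F(t)/k\le(1+o(1))\Lambda$.

### B.3 Medium $m$

We always have $\mathbb E\|s\|_2^2\le\sum_x\operatorname{Var}N_x\le m$.

Fix $y$ and let $\bar N_x=\mathbb E_QN_x$. We have $\mathrm{KL}(Q\|P)\le\varepsilon$. Relative entropy is superadditive over the coordinates of a product reference measure, and it is convex. Hence $m\,\mathrm{KL}(\bar N/m\,\|\,p)\le\varepsilon$, that is,
$$\sum_x\Big(\bar N_x\ln\frac{\bar N_x}{\lambda_x}-\bar N_x+\lambda_x\Big)\le\varepsilon .$$
The summand equals $s_x^2\int_0^1\frac{(1-t)\,dt}{\lambda_x+ts_x}$. So it is nonnegative, and its ratio to $s_x^2$ decreases in $\bar N_x$.

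Fix $\zeta>0$ and let $B=\{x:\bar N_x>\zeta\}$. On $B$, the summand is at least $(1-o(1))\bar N_x\ln(1/\rho)$. Off $B$, comparison with $\bar N_x=\zeta$ shows that it is at least $(1-o(1))s_x^2\ln(1/\rho)/\zeta$. Consequently,
$$\sum_{x\notin B}s_x^2\le(1+o(1))\zeta T,\qquad \sum_{x\in B}\bar N_x\le(1+o(1))T . \tag{8}$$

Put $a_x=Q(N_x\ge1)$. Since $N_x=\mathbf 1\{N_x\ge1\}+(N_x-1)_+$, every $x\in B$ satisfies
$$0<s_x\le a_x+\big|\mathbb E_Q(N_x-1)_+-\mathbb E(N_x-1)_+\big| .$$
By (5), (8) and Minkowski's inequality,
$$\mathbb E\|s\|_2^2\le(1+o(1))\zeta T+\Big[\sup_y\Big(\sum_{x\in B}a_x^2\Big)^{1/2}+o(\sqrt\Lambda)\Big]^2 . \tag{9}$$

**Case (b).** Since $a_x^2\le\bar N_x$, the right side of (9) is at most $(1+\zeta+o(1))T$. Letting $\zeta\to0$ and combining with the bound $m$ proves the claim.

**Case (a).** If $m=j$ and $c=\infty$, the bound $m$ suffices. Otherwise, $c_i$ is bounded for some $i\in\{j,j+1\}$ with $i\le m$. Since $c_i\ge e^\varepsilon(\rho/e)^i$, we get $T=O(1)$. Then (8) gives $|B|=O_\zeta(1)$.

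For $U\subseteq B$, define
$$\nu(U)=b\,\mathbb E\big[g\cdot\mathbf 1\{U\text{ is the set of observed symbols of }B\}\big],\qquad M=\sum_U\nu(U)=b\,\mathbb Eg .$$
A union bound over sample positions gives $\nu(U)\le b\,(m)_{|U|}\prod_{x\in U}p_x\le(1+o(1))c_{|U|}$. So the sets with more than $j$ elements have total weight $o(1)$, and
$$a_x=\frac1{1+M}\sum_{U\ni x,\ |U|\le j}\nu(U)+o(1)\qquad(x\in B).$$
Two sets of size at most $j$ share at most $j-1$ elements, unless they are the same $j$-set. Expanding the squares therefore gives
$$\sum_{x\in B}a_x^2\le\frac{(j-1)M^2+\sum_{|U|=j}\nu(U)^2}{(1+M)^2}+o(1). \tag{10}$$
If $c=\infty$, this is at most $j+o(1)=\Lambda+o(1)$.

If $c<\infty$, the weights of the $j$-sets have a common upper bound $c'=c+o(1)$. Write $M=c'(d+t)$, with $d$ an integer and $0\le t<1$. A sum of squares of capped weights is largest when as many weights as possible equal the cap. So the fraction in (10) is at most
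$$\frac{c'^2\,[(j-1)(d+t)^2+d+t^2]}{(1+c'(d+t))^2}.$$
The square root of this expression is a convex function of $t$ divided by a positive affine function. It is therefore maximized at $t=0$ or $t=1$.

At an integer $d'=d+t\ge1$ the expression equals $(j-1+1/d')\big(\frac{c'd'}{1+c'd'}\big)^2$, and at $d'=0$ it vanishes. Thus (10) is again at most $\Lambda+o(1)$, uniformly in $y$.

Substituting into (9) and letting $\zeta\to0$ completes the proof of Lemma 7. ∎

### B.4 Proof of Lemma 8

We integrate by parts, as in the van Trees inequality, using two solutions of Stein's equation. For $z\ge0$ let
$$G_1(z)=e^{z^2/2}\int_z^\infty e^{-t^2/2}\,dt,\qquad G_2(z)=1-\big(z+\sqrt{2/\pi}\big)G_1(z).$$
Extend $G_1$ to an even function. Since $G_2(0)=0$, we can extend $G_2$ to an odd function. Dots denote derivatives in $z$, and we set $\dot G_1(0)=0$. Direct differentiation gives
$$zG_1-\dot G_1=\operatorname{sgn}z,\qquad zG_2-\dot G_2=G_1-\sqrt{2/\pi}.$$
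For $z>0$, the Mills ratio bounds give $z/(1+z^2)\le G_1(z)\le1/z$. It follows that $G_i$, $\dot G_i$ and $z\dot G_i$ are bounded for $i=1,2$.

We may assume that $|\hat\theta|\le\tau$ and that the error terms in the lemma are finite. Put
$$Z=\frac S{\sqrt V},\qquad \Phi=\frac{(\hat\theta-\theta)G_1(Z)}{\sqrt V}+\frac{G_2(Z)}V,\qquad E_1=\frac{S'+V}V,\qquad E_2=\frac{V'}{V^{3/2}} .$$
The function $\Phi$ is bounded and locally Lipschitz in $\theta$. Also $Z'/\sqrt V=-1+E_1-ZE_2/2$. Hence, almost everywhere,
$$\begin{aligned}\Phi S+\Phi'={}&(\hat\theta-\theta)\Big[\operatorname{sgn}Z+\dot G_1E_1-\tfrac12(Z\dot G_1+G_1)E_2\Big]\\&+V^{-1/2}\Big[-\sqrt{2/\pi}+\dot G_2E_1-\big(\tfrac12Z\dot G_2+G_2\big)E_2\Big],\end{aligned}$$
where each $G_i$ and $\dot G_i$ is evaluated at $Z$.

The left side equals $(\Phi f)'/f$. It has mean zero because $f$ vanishes at $\pm\tau$. Since $|\hat\theta-\theta|\le2\tau$ and $V^{-1/2}\le\tau$, taking expectations gives
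$$\mathbb E\big[(\hat\theta-\theta)\operatorname{sgn}Z\big]\ge\sqrt{2/\pi}\;\mathbb EV^{-1/2}-O\big(\tau\,\mathbb E|E_1|+\tau\,\mathbb E|E_2|\big).$$
The left side is at most $\mathbb E|\hat\theta-\theta|$, and $V\ge v$ bounds the denominators of $E_1$ and $E_2$ from below. ∎
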